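# Learning rigid self-affine figures in the limit — polynomial time from queries and an exact criterion for positive data

Claude

*Autonomous unpublished manuscript*

**Abstract** A fractal of dimension $s$ occupies about $2^{ks}$ pixels at resolution $2^{-k}$, although a few affine maps may describe it. We ask how many pixels a learner must inspect to find such maps. Our targets are attractors of invertible affine contractions that lie in the unit cube and in no hyperplane. Coefficients may be real and overlaps arbitrary. We call a target *rigid* if no relatively open part of it can be moved inside it by a nontrivial affine flow. For each ambient dimension we construct one learner that asks whether dyadic cubes meet the target and runs in time polynomial in $k$. For every rigid target and all sufficiently large $k$, it returns a generating system to $k$ bits, with Hausdorff error at most $2^{-k}$. If a bound on the contraction factors and the least number of maps obeying it are known, a second learner, with no time bound, guarantees this error for every $k$ using $O(k)$ queries on each rigid target. Rigidity cannot be omitted: for every $\alpha<1$, a family of self-similar subsets of the line defeats all deterministic learners that use $2^{\alpha k}$ queries. Rigidity is also the exact condition for learning from positive data. With open boxes as examples, a target is rigid if and only if it has a finite tell-tale set under every bound on the number of maps and on their contraction factors.

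**Keywords** Self-affine set · Inverse problem · Membership query · Gold's learning model · Hausdorff metric · Tell-tale set

## 1 Introduction

A computer observes a geometric object only through finitely many measurements of finite precision. For an arbitrary compact set, each further bit of precision can multiply the number of measurements by a constant. Fractal models promise an escape, because a short list of contractions determines their shape at every scale. The promise is kept only if the list can be found from few observations. Finding it is known as the *inverse problem* for iterated function systems (Barnsley et al 1986).

Sugiyama et al (2013) formulated this problem in the learning model of Gold (1967). A target is a compact set, called a *figure*. An example tells whether a dyadic cube meets the target, and the error of a hypothesis is measured by the Hausdorff metric. Their effective learner reaches precision $2^{-k}$ by reading all examples at a resolution of that order, and they show that at least $2^{ks}$ of these are positive when $s$ is below the Hausdorff dimension and $k$ is large. They also prove that positive examples suffice for exact identification when the number of maps is bounded. Each of their maps sends the unit cube onto a dyadic subcube.

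Two questions remain. Can a learner exploit self-similarity to avoid the exponential cost? And which fractals can be learned from positive data when the maps are free to rotate, shear and overlap? We answer both through one geometric property. A self-affine figure *slides* if some relatively open part of it can be moved inside it by a nontrivial affine flow, and it is *rigid* otherwise. A solid square slides, as does the product of a Cantor set and an interval. The Sierpiński triangle and carpet, the Koch curve and the Menger sponge are rigid.

Targets are generated by invertible maps and lie in no hyperplane. No separation condition is assumed. Our contributions are the following.

1. In each fixed dimension, one polynomial-time learner solves the inverse problem from membership queries for every rigid target, at all precisions beyond a threshold that depends on the target (Theorem 5.1). It is told nothing about the maps, not even their number.
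2. Given a bound on the contraction factors and the least number of maps obeying it, a learner with no time bound guarantees error $2^{-k}$ for every $k$. It uses $O(k)$ queries on each rigid target, and this order is optimal (Theorem 6.1, Example 6.2). If one spare map is allowed, the cost can return to $2^{k\dim_{\mathrm H}K}$ (Example 6.3).
3. Without rigidity, nearly exhaustive search can be necessary for deterministic learners, even for self-similar subsets of the line with boundedly many maps (Theorem 6.4).
4. With open boxes as positive examples, a target has finite tell-tale sets under all bounds on the number of maps and their contraction factors exactly when it is rigid. Under given bounds, a computable learner identifies all rigid targets with rational coefficients (Theorems 7.1 and 7.2).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 develops the geometry of rigid figures. Sections 5 and 6 treat queries, Section 7 treats positive data, and Section 8 concludes.

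## 2 Related Work

The Collage Theorem (Barnsley et al 1986) reduces the inverse problem to covering a set approximately by copies of itself, but does not find the copies. Methods for finding them include geometric hashing (Hart et al 1997), the analysis of planar attractors with disjoint pieces and polygonal convex hull (Deliu et al 1997), and numerical optimization and neural estimators (see Yamaguti 2026). On the negative side, optimal fractal coding of a signal is NP-hard (Ruhl and Hartenstein 1997), and it is undecidable whether an attractor meets a given segment (Dube 1993). We know of no earlier reconstruction bound polynomial in the number of bits of precision for overlapping attractors. Our query model is that of Angluin (1988), and is related to the geometric probing of polygons (Skiena 1988).

The systems that generate a given fractal have been studied mainly under separation conditions (Feng and Wang 2009; Elekes et al 2010; Ma 2026). The result closest to Section 4 is due to Elekes et al (2010, Theorem 3.2): a strongly separated self-affine set cannot share almost all of its measure with a small nontrivial affine perturbation of itself. We perturb each generating map independently, allow overlaps, and bound a one-sided distance linearly.

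Angluin (1980) characterized learning from positive data by tell-tale sets. Shinohara (1994) showed that bounding the number of rules makes rich language classes learnable, and Sugiyama et al (2013, Corollary 4.8) obtained the analogue for dyadic maps. These arguments use the fact that only finitely many rules have a given size. Affine maps vary continuously, so a geometric argument is needed.

We borrow four classical ideas. They are the normal-vector criterion for flow invariance (Bony 1969), immobilization by finitely many contacts (Mishra et al 1987), universal search over clocked programs (Levin 1973), and minimum-distance selection from a net (Yatracos 1985). We prove the forms that we need.

## 3 Formalization of Learning

Fix $d\ge1$. A *figure* is a nonempty compact subset of $[0,1]^d$. For nonempty compact $A,B\subset\mathbb R^d$, put
$$\operatorname{ex}(A,B)=\max_{x\in A}\operatorname{dist}(x,B),\qquad d_{\mathrm H}(A,B)=\max\{\operatorname{ex}(A,B),\operatorname{ex}(B,A)\}.$$
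For an affine map $f:\mathbb R^d\to\mathbb R^d$, let $\|f\|=\max_{x\in[0,1]^d}|f(x)|$. The norm of a tuple is the largest norm of an entry.

A *system* is a tuple $\Phi=(\varphi_1,\dots,\varphi_n)$ of affine contractions. It *generates* its attractor $\kappa(\Phi)$, the unique nonempty compact $K$ with $K=\bigcup_i\varphi_i(K)$ (Hutchinson 1981). For a word $u=u_1\dots u_m$ we write $\varphi_u=\varphi_{u_1}\circ\dots\circ\varphi_{u_m}$ and call $K_u=\varphi_u(K)$ a *piece*. A *hypothesis* $H$ is a system with rational coefficients. Its *generalization error* is $\mathrm{GE}(K,H)=d_{\mathrm H}(K,\kappa(H))$.

For rational $\theta\in(0,1)$, let $\mathcal S(n,\theta)$ be the set of systems of $n$ maps with Lipschitz constants at most $\theta$. Repeated and singular maps are allowed. Let $\mathcal A(n,\theta)$ be the set of their attractors. We use three standard facts.

* **(F1)** If $\Phi$ has $n$ maps and generates a figure $K$, and $\Psi\in\mathcal S(n,\theta)$, then $d_{\mathrm H}(K,\kappa(\Psi))\le\|\Psi-\Phi\|/(1-\theta)$. This follows from the Collage Theorem, which also shows that $\kappa$ is Lipschitz on bounded subsets of $\mathcal S(n,\theta)$.
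* **(F2)** Systems whose attractors lie in a given ball form a bounded set, since each map has its fixed point in the attractor. Hence, if $\Psi_j\in\mathcal S(n,\theta)$ and $\kappa(\Psi_j)\to K$, a subsequence converges to a system generating $K$.
* **(F3)** The attractor of a hypothesis can be computed to any Hausdorff precision. Strict inequalities between distances involving such attractors and rational points are therefore semidecidable.

**Definition 3.1** A *self-affine figure* is a figure that lies in no affine hyperplane and is generated by a system of invertible maps. A *patch* of it is a nonempty relatively open subset. A generating system is *irredundant* if no proper subsystem generates the same figure.

**Lemma 3.2** *No patch of a self-affine figure $K$ lies in a hyperplane. If $\Phi$ is an irredundant system generating $K$, then each $\varphi_i(K)$ contains a patch, and each $\varphi_i$ is invertible.*

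*Proof* Every patch contains a small piece with respect to a system of invertible maps, and that piece lies in no hyperplane. By irredundancy, $K\setminus\bigcup_{j\ne i}\varphi_j(K)$ is nonempty. It is a patch contained in $\varphi_i(K)$, so $\varphi_i$ is not singular. □

A *query* names a closed dyadic subcube of $[0,1]^d$, and the answer tells whether it meets the target. A *query learner* is a deterministic Turing machine that receives $k\ge1$, makes queries adaptively, and outputs a hypothesis. Our learners use queries as follows.

**Lemma 3.3 (Local measurement)** *Given a rational point $z$ and rationals $0<\delta\le R$, one can find with $O((R/\delta)^d)$ queries a finite set $S$ of dyadic points with two properties. Each point of $S$ is within $\delta$ of $K$, and each point of $K$ within $R$ of $z$ is within $\delta$ of $S$. In particular, if $\operatorname{dist}(z,K)\le R$, then $|\operatorname{dist}(z,S)-\operatorname{dist}(z,K)|\le\delta$.*

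*Proof* Take the first level at which dyadic cubes have diameter at most $\delta$. Query those meeting $z+[-R,R]^d$, and let $S$ consist of the centers of the positive ones. □

## 4 Rigid Figures

### 4.1 Sliding and Contacts

An affine map $X:\mathbb R^d\to\mathbb R^d$ can be viewed as a vector field. Its flow $F_t$ consists of invertible affine maps.

**Definition 4.1 (Rigidity)** A self-affine figure $K$ *slides* if there are a nonzero affine field $X$, a patch $U$ and $\tau>0$ such that $F_t(U)\subseteq K$ for $0\le t\le\tau$. Otherwise $K$ is *rigid*.

A *contact* of $K$ is a pair $(x,\zeta)$ with $x\in K$ and $|\zeta|=1$ such that the open ball $B(x+r\zeta,r)$ misses $K$ for some $r>0$. For every vector $h$ we then have
$$\operatorname{dist}(x+h,K)\ \ge\ r-|r\zeta-h|\ \ge\ \langle\zeta,h\rangle-\frac{|h|^2}{2r}.\tag{1}$$
The next lemma is the criterion of Bony (1969) in our setting.

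**Lemma 4.2** *A self-affine figure is rigid if and only if, for every nonzero affine field $X$ and every patch $U$, some contact $(x,\zeta)$ with $x\in U$ satisfies $\langle\zeta,X(x)\rangle>0$.*

*Proof* If $U$ slides along $X$, apply (1) to $h=F_t(x)-x$ and let $t\downarrow0$. This gives $\langle\zeta,X(x)\rangle\le0$ at all contacts in $U$.

Conversely, assume this inequality at all contacts in $U$. Choose $x_0\in U$ and $\eta>0$ with $K\cap B(x_0,2\eta)\subseteq U$. Choose a patch $U'\ni x_0$ and $\tau>0$ with $F_t(U')\subseteq B(x_0,\eta)$ for $0\le t\le\tau$. For $x\in U'$, put $y=F_t(x)$ and $f(t)=\operatorname{dist}(y,K)^2$.

A point $p\in K$ nearest to $y$ lies in $U$. The vector $y-p$ is zero or points in a contact direction at $p$. The upper right derivative of $f$ is therefore at most
$$2\langle y-p,X(y)\rangle\le2\langle y-p,X(y)-X(p)\rangle\le2\operatorname{Lip}(X)f(t).$$
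Since $f(0)=0$, Gronwall's inequality gives $f=0$ on $[0,\tau]$. Thus $U'$ slides. □

A figure with interior points slides by translation. The familiar fractals do not slide.

**Proposition 4.3** *A self-affine figure $K$ is rigid in each of the following cases.*

1. *$K$ contains no nonconstant analytic curve. This holds if $\dim_{\mathrm H}K<1$, or if $d=1$ and $K$ has empty interior.*
2. *$d=2$, and $K$ is connected, has empty interior and is not an analytic arc.*

*Proof* Suppose that $U$ slides along $X$. By Lemma 3.2, $X(x_0)\ne0$ for some $x_0\in U$. The orbit of $x_0$ gives a nonconstant analytic curve in $K$, which settles the first case.

In the second case, choose analytic coordinates near $x_0$ in which the flow is vertical translation. Take a small piece $P\subseteq U$ containing $x_0$, with respect to a system of invertible maps. Since $P$ is connected, its projection to the horizontal axis is a compact interval $J$.

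If $J$ is a point, then $P$ is an arc of an orbit, and $K$ is an analytic arc. Otherwise $K$ contains a vertical segment over every point of $J$. The closed sets $\{a\in J:\{a\}\times[b,c]\subseteq K\}$, with $b<c$ rational, then cover $J$. By Baire's theorem one of them contains an interval, so $K$ has interior points. Both conclusions are excluded. □

**Example 4.4** The second case covers the Sierpiński triangle, the Sierpiński carpet and the Koch curve. It also covers every connected planar self-affine figure of dimension strictly between 1 and 2. The Menger sponge is rigid by Lemma 4.2, because the tunnel walls in each of its cells carry contacts in all six coordinate directions.

### 4.2 Stability of Generating Systems

We now prove a local converse of (F1). Any small change of the maps pushes some point of the attractor *out of* a rigid figure, by an amount proportional to the change. The velocities of the points depend on their addresses, so with overlaps they need not form a vector field. The main step is to combine them, with positive coefficients, into an affine field.

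**Theorem 4.5** *Let $\Phi$ be an irredundant system generating a rigid figure $K$. There are $c,\varepsilon_0>0$ such that every system $\Psi$ of the same length with $\|\Psi-\Phi\|\le\varepsilon_0$ satisfies*
$$\operatorname{ex}(\kappa(\Psi),K)\ge c\,\|\Psi-\Phi\|.$$

*Proof* Otherwise there are systems $\Psi_j$ with $0<\varepsilon_j=\|\Psi_j-\Phi\|\to0$ and $\operatorname{ex}(\kappa(\Psi_j),K)=o(\varepsilon_j)$. After passing to a subsequence, $(\psi_{j,i}-\varphi_i)/\varepsilon_j\to h_i$, where the affine maps $h_i$ are not all zero.

Let $\Omega=\{1,\dots,n\}^{\mathbb N}$, with shift $\sigma$. Write $\omega|p$ for the prefix of length $p$ and $[u]$ for the set of sequences starting with $u$. Let $\pi$ and $\pi_j$ be the address maps of $\Phi$ and $\Psi_j$, so that $\pi(\omega)=\lim_p\varphi_{\omega|p}(0)$. Let $A_u$ be the linear part of $\varphi_u$.

*Step 1: velocities.* If $A_{j,i}$ is the linear part of $\psi_{j,i}$, then
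$$\pi_j(\omega)-\pi(\omega)=(\psi_{j,\omega_1}-\varphi_{\omega_1})(\pi(\sigma\omega))+A_{j,\omega_1}\bigl(\pi_j(\sigma\omega)-\pi(\sigma\omega)\bigr).$$
Iterating and using geometric convergence, we obtain $(\pi_j-\pi)/\varepsilon_j\to V_0$, where
$$V_p(\omega)=\sum_{s\ge p}A_{\omega|s}\,h_{\omega_{s+1}}(\pi(\sigma^{s+1}\omega))=A_{\omega|p}V_0(\sigma^p\omega).$$
The functions $V_p$ are continuous and tend to zero uniformly as $p\to\infty$. Since $\varphi_{\omega|p}$ maps $K$ into $K$, the point
$$\varphi_{\omega|p}(\pi_j(\sigma^p\omega))=\pi(\omega)+\varepsilon_jV_p(\omega)+o(\varepsilon_j)$$
lies within $o(\varepsilon_j)$ of $K$. By (1),
$$\langle\zeta,V_p(\omega)\rangle\le0\quad\text{for all }p\text{ and all contacts }(\pi(\omega),\zeta).\tag{2}$$
Moreover, if $|u|=N\ge p$ and $\omega\in[u]$, then
$$V_p(\omega)-V_N(\omega)=\sum_{s=p}^{N-1}A_{u|s}\,h_{u_{s+1}}\bigl(\varphi_{u|(s+1)}^{-1}(\pi(\omega))\bigr).\tag{3}$$
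The right side is an affine function of $\pi(\omega)$ that depends only on $u$ and $p$.

*Step 2: a set of addresses.* Interiors are taken relative to $K$. Let $\Omega_0$ consist of those $\omega$ for which every piece $K_{\omega|p}$ has nonempty interior. We claim that
$$\operatorname{int}K_u\subseteq\pi(\Omega_0\cap[u])\quad\text{for every word }u.\tag{4}$$
Let $x\in\operatorname{int}K_u$. For each $m$, the pieces $K_{uv}$ with $|v|=m$ that contain $x$ cover a neighborhood of $x$ in $K$. They are finitely many closed sets, so one has nonempty interior. König's lemma now gives an address of $x$ in $\Omega_0\cap[u]$.

*Step 3: an affine field.* Let
$$\nu=\max_{\omega\in\Omega_0}\dim\operatorname{span}\{V_p(\omega):p\ge0\}.$$
If $\nu=0$, then (3) and (4) show that each $h_i\circ\varphi_i^{-1}$ vanishes on $\operatorname{int}K_i$. Lemma 3.2 would give $h_i=0$ for all $i$. Hence $\nu\ge1$.

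Choose $\omega^*\in\Omega_0$ and $p_1,\dots,p_\nu$ such that the vectors $V_{p_l}(\omega^*)$ are independent. By continuity there is $\gamma>0$ such that, for all $\omega$ near $\omega^*$ and all real $a_l$,
$$\Bigl|\sum_l a_lV_{p_l}(\omega)\Bigr|\ge\gamma\max_l|a_l|.$$
Choose $N\ge\max_l p_l$ so large that this holds on $[u]$, where $u=\omega^*|N$, and that $|V_N|<\gamma/\nu$ everywhere.

For $\omega\in\Omega_0\cap[u]$, maximality of $\nu$ gives $V_N(\omega)=\sum_l a_l(\omega)V_{p_l}(\omega)$, and then $|a_l(\omega)|<1/\nu$. By (3), there is a single affine field $X$ such that, for all these $\omega$,
$$X(\pi(\omega))=\sum_{l=1}^{\nu}\bigl(V_{p_l}(\omega)-V_N(\omega)\bigr)=\sum_{l=1}^{\nu}\bigl(1-\nu a_l(\omega)\bigr)V_{p_l}(\omega).$$
The coefficients are positive and the vectors are independent, so $X\ne0$. By (2) and (4), $\langle\zeta,X(x)\rangle\le0$ at every contact in the patch $\operatorname{int}K_u$. This contradicts Lemma 4.2. □

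In terms of classification, the next corollary says that near a rigid target the false positives of a hypothesis control its false negatives.

**Corollary 4.6** *For every rigid $K$ and all $n,\theta$, there is an integer $m\ge1$ such that no $L\in\mathcal A(n,\theta)$ satisfies*
$$m\operatorname{ex}(L,K)<\operatorname{ex}(K,L)<1/m.\tag{5}$$

*Proof* Suppose that, for each $m$, some $L_m=\kappa(\Psi_m)$ with $\Psi_m\in\mathcal S(n,\theta)$ satisfies (5). Then $L_m\to K$. By (F2), a subsequence of $\Psi_m$ converges to a system generating $K$. Choose an irredundant subsystem $\Phi'$ of the limit, and let $\Psi_m'$ be the corresponding subsystems. Since $\kappa(\Psi'_m)\subseteq L_m$, (F1) and Theorem 4.5 give
$$\operatorname{ex}(K,L_m)\le\frac{\|\Psi'_m-\Phi'\|}{1-\theta}\le\frac{\operatorname{ex}(L_m,K)}{c(1-\theta)}$$
for large $m$ in the subsequence. This contradicts (5). □

## 5 Learning in Polynomial Time

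**Theorem 5.1** *For each $d$ there is a query learner $\mathbf M$ whose running time is bounded by a polynomial in $k$, independent of the target, and which has the following property. For every rigid self-affine figure $K$ there are a system $\Phi$ generating $K$ and an integer $k_0$ such that, for all $k\ge k_0$, the output $H_k$ has the same length as $\Phi$ and*
$$\mathrm{GE}(K,H_k)\le2^{-k},\qquad\|H_k-\Phi\|\le2^{-k}.$$

The learner inspects the target near a few points that hold the generating maps in place. We first construct programs that contain finitely many rational constants depending on $K$, and then remove this dependence.

### 5.1 Following a Contact

We do not try to compute a prescribed contact. We follow a nearby point through the scales, making sure that its normal direction drifts by only a summable amount.

**Lemma 5.2** *Let $(x,\zeta)$ be a contact of a figure $K$, and let $\eta>0$. There is $y\in K$ with $|y-x|<\eta$ such that*
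$$\operatorname{dist}(y+h,K)\ge\langle\zeta,h\rangle-\eta|h|\quad\text{for all sufficiently small }h.\tag{6}$$
*Some program computes $y$ to precision $2^{-k}$ with $O(k^{4d+1})$ queries, in polynomial time whose exponent depends only on $d$.*

*Proof* Put $\delta_m=2^{-m}m^{-4}$ and fix a large integer $m_0$. For $m\ge m_0$ we construct dyadic points $z_m,q_m$ such that, with $r_m=\operatorname{dist}(z_m,K)$,
$$\operatorname{dist}(q_m,K)\le\delta_m,\qquad|z_m-q_m|\le r_m+\delta_m.\tag{7}$$
The program contains points $z_{m_0}$ and $q_{m_0}$ within $\delta_{m_0}/4$ of $x+2^{-m_0}\zeta$ and $x$, respectively. They satisfy (7) once $2^{-m_0}$ is below the radius of the contact ball.

Given $z_m$ and $q_m$, set $z_{m+1}=(z_m+q_m)/2$. Apply Lemma 3.3 at $z_{m+1}$ with $R=2^{-m}$ and $\delta=\delta_{m+1}$, and let $q_{m+1}$ be a point of $S$ nearest to $z_{m+1}$.

In the following geometric estimates all implied constants are absolute. By (7) and the triangle inequality,
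$$r_m/2-\delta_m/2\le r_{m+1}\le r_m/2+3\delta_m/2.$$
Thus $|2^{m+1}r_{m+1}-2^mr_m|\le3m^{-4}$, and inductively $2^mr_m=1+O(m_0^{-3})$. In particular $r_{m+1}\le R$, so Lemma 3.3 preserves (7).

Since $z_{m+1}$ is a midpoint, the parallelogram law gives
$$\begin{aligned}|q_{m+1}-q_m|^2&=2|q_{m+1}-z_{m+1}|^2+\tfrac12|z_m-q_m|^2-|q_{m+1}-z_m|^2\\&\le2(r_m/2+2\delta_m)^2+\tfrac12(r_m+\delta_m)^2-(r_m-\delta_m)^2\\&=O(4^{-m}m^{-4}).\end{aligned}$$
Hence $q_m$ converges to a point $y\in K$, and $|q_m-y|=O(2^{-m}m^{-2})$. The vectors $a_m=2^m(z_m-q_m)$ satisfy
$$|a_{m+1}-a_m|=2^{m+1}|q_{m+1}-q_m|=O(m^{-2}).$$
Therefore $|a_m-\zeta|=O(1/m_0)$ for all $m\ge m_0$.

Put $v_m=z_m-y$. Then $|v_m|-r_m=O(2^{-m}m^{-2})$, and $v_m/|v_m|$ is within $O(1/m_0)$ of $\zeta$. As in (1),
$$\operatorname{dist}(y+h,K)\ge r_m-|v_m-h|\ge r_m-|v_m|+\Bigl\langle\frac{v_m}{|v_m|},h\Bigr\rangle-\frac{|h|^2}{2|v_m|}.$$
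For $0<|h|\le2^{-m_0}/m_0$, choose $m\ge m_0$ with $|h|\le2^{-m}/m\le4|h|$. The right side is then at least $\langle\zeta,h\rangle-O(|h|/m_0)$. For large $m_0$ this proves (6), and also $|y-x|<\eta$.

Step $m$ makes $O(m^{4d})$ queries and handles numbers of $O(m)$ bits. The stated costs follow. □

### 5.2 Recovering the Maps

**Lemma 5.3** *Let $\Phi$ be an irredundant system generating a rigid figure $K$. Some program with queries to $K$ computes $\Phi$ to precision $2^{-k}$ in time $O(k^{b})$, where the integer $b$ depends only on $d$.*

*Proof* Fix a map $\varphi$ of $\Phi$, with linear part $A$. By Lemma 3.2, $\varphi$ is invertible and $\varphi(K)$ contains a patch $U$. Then $W=\varphi^{-1}(U)$ is also a patch. For $y\in W$ and small $h$, every point of $K$ nearest to $\varphi(y+h)$ lies in $U\subseteq\varphi(K)$. Hence
$$\operatorname{dist}(\varphi(y+h),K)\ge s\operatorname{dist}(y+h,K),\tag{8}$$
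where $s>0$ is the least singular value of $A$.

Apply Lemma 4.2 to $W$ and to each affine field of norm 1. By compactness of the unit sphere, there are $\gamma>0$ and finitely many contacts $(x_l,\zeta_l)$ in $W$ such that
$$\max_l\langle\zeta_l,X(x_l)\rangle\ge2\gamma\|X\|\quad\text{for every affine }X.$$
Lemma 5.2, with $\eta$ small enough, gives points $y_l\in W$ such that
$$\max_l\operatorname{dist}(y_l+X(y_l),K)\ge\gamma\|X\|\quad\text{for all sufficiently small }X.\tag{9}$$

For an affine map $g$, define $f(g)=\max_l\operatorname{dist}(g(y_l),K)$. Write $g=\varphi\circ(\mathrm{id}+X)$, where $X=A^{-1}(g-\varphi)$ has norm at least $\|g-\varphi\|$. By (8), (9) and $\varphi(y_l)\in K$, there are rationals $c\in(0,1)$ and $\varepsilon_0>0$ with
$$c\|g-\varphi\|\le f(g)\le\|g-\varphi\|\quad\text{whenever }\|g-\varphi\|\le\varepsilon_0.\tag{10}$$

Fix a finite set $G$ of affine maps with dyadic coefficients and norm at most 2 that comes within $c/8$ of every map of norm at most 1. Suppose that we know a dyadic map $g$ with $\|g-\varphi\|\le\varepsilon$, where $\varepsilon=2^{-j}\le\varepsilon_0/3$. The first such pair $(g,\varepsilon)$ is part of the program.

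All maps in $g+\varepsilon G$ are within $3\varepsilon$ of $\varphi$, and one is within $c\varepsilon/8$. Evaluate $f$ on each of them with error at most $c\varepsilon/8$. This requires the points $y_l$ to $j+O(1)$ bits, followed by $O(1)$ queries through Lemma 3.3 with $R=4\varepsilon$. A map $g'$ with the least computed value has $f(g')\le3c\varepsilon/8$. By (10), $\|g'-\varphi\|\le\varepsilon/2$.

At most $k$ such rounds give the required precision, using numbers of $O(k)$ bits. We do this for each map of $\Phi$. The figure affects the constant in the time bound, but not the exponent. □

### 5.3 One Learner for All Rigid Figures

*Proof of Theorem 5.1* Fix a standard enumeration of query programs in which each program occurs infinitely often. Let $P_p$ be the $p$th program, stopped after $pj^b$ steps on input $j$. Call $p$ *good* for $K$ if, for all $j\ge1$, the following hold.

* $P_p(j)$ is a hypothesis with Lipschitz constants at most $1-1/p$.
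* $P_p(j+1)$ and $P_p(j)$ have equal length and differ in norm by at most $2^{-j-1}$.
* $\mathrm{GE}(K,P_p(j))\le2^{-j}$.

Queries approximate $K$ to any Hausdorff precision. By (F3), a fixed dovetailed search with queries therefore lists exactly the indices that are not good. The learner is Procedure 1.

**Procedure 1: the learner $\mathbf M$**

```
Input: k
1: run the search for indices that are not good for k steps
2: let p be the least positive index not yet listed
3: output P_p(k), or a fixed hypothesis if P_p(k) is not a hypothesis
```

Since $p\le k+1$, the running time is polynomial in $k$ for every target.

Let $K$ be rigid, and take the program of Lemma 5.3 for an irredundant generating system. Modify it to use precision $2^{-j-j_0}$ on input $j$, for a large constant $j_0$. By (F1), all sufficiently large indices of this program are good.

Let $p^*$ be the least good index. For all large $k$, the search has listed every smaller index, so $\mathbf M$ outputs $P_{p^*}(k)$. These hypotheses converge to a system $\Phi$ with $\|P_{p^*}(k)-\Phi\|\le2^{-k}$. Their attractors converge to $K$, so $\kappa(\Phi)=K$. □

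The theorem gives no bound on $k_0$. Example 6.3 below shows that this threshold cannot be removed.

## 6 The Number of Queries

### 6.1 Effective Learning

Effective learning in the sense of Sugiyama et al (2013) demands an error guarantee at every precision. Accordingly, we call a query learner *effective* on a class if $\mathrm{GE}(K,H_k)\le2^{-k}$ for every figure $K$ in the class and every $k$.

**Theorem 6.1** *For all $n,\theta$ there is a query learner that is effective on all figures in $\mathcal A(n,\theta)$. On every rigid figure $K\in\mathcal A(n,\theta)\setminus\mathcal A(n-1,\theta)$ it makes at most $C_Kk$ queries, where $C_K$ does not depend on $k$.*

*Proof* Start with $n$ zero maps, whose error is at most $\sqrt d$, and halve the error bound in each round. Suppose that $\mathrm{GE}(K,H)\le\varepsilon$, and put $\beta=\varepsilon/16$.

Without queries, compute hypotheses in $\mathcal S(n,\theta)$ whose attractors $L_1,\dots,L_N$ have the following properties.

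* They lie within $2\varepsilon$ of $\kappa(H)$.
* They are more than $\beta/4$ apart.
* Every figure in $\mathcal A(n,\theta)$ within $\varepsilon$ of $\kappa(H)$ is within $\beta$ of one of them.

To do so, use (F1) and (F2) to choose a finite rational grid whose attractors come within $\beta/2$ of every figure in the class. Then discard distant attractors and thin the rest greedily. The slack in the inequalities lets us use the approximate distances provided by (F3).

For each pair $a,b$, find a rational point $z_{ab}$ within $\beta$ of $L_a\cup L_b$ such that
$$|\operatorname{dist}(z_{ab},L_a)-\operatorname{dist}(z_{ab},L_b)|>d_{\mathrm H}(L_a,L_b)-\beta.$$
These points are within $4\varepsilon$ of $K$. Lemma 3.3 estimates all their distances to $K$, with error at most $\beta$, using $O(N^2)$ queries.

Some $L_b$ is within $\beta$ of $K$, so its distances agree with all the estimates to within $2\beta$. We can therefore find an $L_a$ for which all discrepancies are below $3\beta$. The test point $z_{ab}$ gives $d_{\mathrm H}(L_a,L_b)<6\beta$. Hence $d_{\mathrm H}(L_a,K)<7\beta<\varepsilon/2$, which completes the round.

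Now let $K$ be rigid and not in $\mathcal A(n-1,\theta)$. Every system in $\mathcal S(n,\theta)$ generating $K$ is irredundant. These systems form a compact set, which is discrete by Theorem 4.5 and hence finite.

The attractors $L_a$ lie within $3\varepsilon$ of $K$. For small $\varepsilon$, (F2) and Theorem 4.5 place their systems within $C\varepsilon$ of that finite set. By (F1), these systems are at least $c\varepsilon$ apart. A volume comparison in the parameter space bounds $N$ independently of $\varepsilon$. Thus the cost of a round is bounded, and there are $k+O(1)$ rounds. □

### 6.2 Lower Bounds

Let $C$ be the middle-third Cantor set.

**Example 6.2 (Linear cost is optimal)** The figures $tC$, $1/2\le t\le1$, are rigid and need two maps, and $d_{\mathrm H}(tC,t'C)\ge|t-t'|$. There are at most $2^{k/2+1}$ answer sequences of length at most $k/2$. Each yields error at most $2^{-k}$ only for $t$ in an interval of length $2^{1-k}$. By the Borel–Cantelli lemma, for almost every $t$ a correct learner needs more than $k/2$ queries for all large $k$.

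**Example 6.3 (One spare map)** Consider a learner that is effective on the rigid figures in $\mathcal A(3,1/3)$, and run it on $C$ with a large input $k$. Let $m$ be the largest integer with $3^{-m-2}>2^{1-k}$. Every negative query lies in one gap $G_w=\varphi_w((1/3,2/3))$ of $C$. If there are fewer than $2^m$ queries, some word $v$ of length $m$ is a suffix of none of these words $w$.

Add a third map sending $[0,1]$ onto the closed middle third of $G_v$. The three ratios sum to less than 1, so the new attractor $L$ has dimension below 1 and is rigid. Since $C\subseteq L\subseteq C\cup\bigcup_uG_{uv}$, the learner receives the same answers on $L$. But $d_{\mathrm H}(C,L)>2^{1-k}$, a contradiction. So the learner needs $2^m=\Omega(2^{k\dim_{\mathrm H}C})$ queries on $C$.

Here the Hausdorff dimension measures the cost of ruling out an extra map. For sliding figures, exponential cost can persist even when finitely many outputs may be wrong.

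**Theorem 6.4** *Let $d=1$ and $0<\alpha<1$. There are $n$ and a family of self-similar figures in $\mathcal A(n,1/2)$ with the following property. No query learner achieves, on each member and for all sufficiently large $k$, error at most $2^{-k}$ with at most $2^{\alpha k}$ queries.*

*Proof* We overlap two copies of a figure so that their common gaps reveal a parameter only at scales of our choice.

*Step 1: the gaps.* Choose an integer $q\ge2$ so large that $\lambda=1/(1000q)$ satisfies $\lambda^{-\alpha}<q$. Define
$$f_i(x)=\lambda x+0.1+2i\lambda\quad(0\le i<q),\qquad f_q(x)=\lambda x+0.12.$$
The images of $[0,1]$ are disjoint. They lie in $[0.1,0.102]$ for $i<q$, and in $[0.12,0.121]$ for $i=q$. Put $J=(0.225,0.226)$ and $J'=(0.1,0.11)$, and let
$$G=\bigcup_uf_u(J),\qquad E=\bigcup_{m\ge0}\lambda^mJ',$$
where $u$ ranges over all words, including the empty one. The intervals $f_u(J)$ are disjoint, and $G\cap f_u([0,1])=f_u(G)$.

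For $x\in f_i([0,1])$, the interval $x+J'$ lies in $[0,1]$. It misses $G$ if $i<q$, and meets $G$ exactly in $J$ if $i=q$. Let $\omega\in\{0,\dots,q\}^{\mathbb N}$, and let $t=\pi(\omega)$ be the point with address $\omega$ for the maps $f_i$. Since $t+\lambda^mJ'=f_{\omega|m}(\pi(\sigma^m\omega)+J')$, we get
$$D_\omega:=G\cap(t+E)=\bigcup_{m:\ \omega_{m+1}=q}f_{\omega|m}(J).$$
Set $a(x)=0.8+\lambda x$, and define
$$O=G\cup(\tfrac12+E)\cup a(D_\omega),\qquad K_\omega=[0,1]\setminus O.$$

*Step 2: self-similarity.* Let $g(x)=\frac12+\lambda(x-\frac12)$ and $b(x)=a(x+t-\frac12)$. Each map $f$ among $f_0,\dots,f_q,g,a,b$ sends $[0,1]$ into itself and satisfies $O\cap f([0,1])\subseteq f(O)$. Hence it sends $K_\omega$ into itself.

Put $I=(0.05,0.25)$ and $I'=(0.35,0.7)$. Then $O\cap I=G$ and $O\cap I'=\frac12+E$. It follows that
$$K_\omega\cap f_i(I)\subseteq f_i(K_\omega),\qquad K_\omega\cap g(I')\subseteq g(K_\omega).$$
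If $y\in I\setminus D_\omega$, then either $y\in I\setminus G$ or $y-t+\frac12\in I'\setminus(\frac12+E)$. Therefore
$$K_\omega\cap a(I)\subseteq a(K_\omega)\cup b(K_\omega).$$

The remaining part of $K_\omega$ is obtained from $[0,1]$ by deleting the intervals $f_i(I)$, $g(I')$, $a(I)$, $J$ and $\frac12+J'$. It is a finite union of nondegenerate closed intervals, independent of $\omega$. Since $K_\omega$ contains $[0,0.1]\cup[0.9,1]$,
$$[0,1]=\bigcup_{j=0}^{10}\Bigl(\tfrac12K_\omega+\tfrac j{20}\Bigr).$$
So each remaining interval is a union of eleven similar copies of $K_\omega$. Thus $K_\omega$ is generated by $n$ similarities of ratio at most $1/2$, where $n$ depends only on $q$.

*Step 3: the adversary.* Suppose that a learner with the stated performance exists. Given a word $u$, put $K'=K_{u000\dots}$. For large $m$, let $\ell=\lambda^{|u|+m+1}|J|$, and let $k$ be least with $2^{-k}<\ell/4$. If $m$ is large enough, the learner has error at most $2^{-k}$ on $K'$ and makes at most $2^{\alpha k}<q^m$ queries.

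The $q^m$ intervals $a(f_{uv}([0,1]))$, for $v\in\{0,\dots,q-1\}^m$, are disjoint. Choose $v$ such that its interval contains no queried cube. For every $\omega$ extending $uvq$, the figure $K_\omega$ arises from $K'$ by removing further gaps inside that interval. A negative cube lies in a single gap, so all answers are unchanged.

One of the new gaps is $a(f_{uv}(J))$, of length $\ell$. Hence $d_{\mathrm H}(K',K_\omega)\ge\ell/2$, and the error on $K_\omega$ exceeds $2^{-k}$. Repeating the construction with $uvq$ in place of $u$ yields one $\omega$ on which the learner fails for infinitely many $k$. This is a contradiction. □

On the line, then, self-similar figures without interior are learnable in polynomial time in the sense of Theorem 5.1. Those with interior can force a cost close in exponent to the $2^k$ queries of exhaustive inspection.

## 7 Exact Learning from Positive Data

In this section a *positive example* of $K$ is a bounded open box with dyadic vertices that meets $K$. A *text* is a sequence listing exactly the positive examples. A learner *identifies* $K$ if, on every text, its outputs are eventually equal to one description of $K$.

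Sugiyama et al (2013) use closed cubes. Their texts can be converted into ours by listing the open boxes that contain a listed cube, so Theorem 7.2 also holds in their model. The necessity part of Theorem 7.1 uses openness.

A *tell-tale set* of $K$ in a class is a finite set $T$ of positive examples such that no proper subset of $K$ in the class meets every box of $T$. Every member of an identifiable class has one, whether or not the learner is computable (Angluin 1980; Jain et al 1999).

**Theorem 7.1** *A self-affine figure $K$ has a tell-tale set in $\mathcal A(n,\theta)$ for all $n,\theta$ if and only if it is rigid. If $K$ slides, it belongs to a countable class of self-affine figures, contained in some $\mathcal A(n,1/2)$, that no learner identifies from texts.*

*Proof* Let $K$ be rigid, and take $m$ from Corollary 4.6. Let $T$ be a finite cover of $K$ by positive examples of diameter less than $1/m$. A proper compact subset $L$ meeting all of them has $\operatorname{ex}(L,K)=0$ and $0<\operatorname{ex}(K,L)<1/m$. It satisfies (5), so it is not in $\mathcal A(n,\theta)$.

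Suppose that $K$ slides, with $X,U,\tau$ as in Definition 4.1. Choose $x_0\in U$ with $X(x_0)\ne0$. After decreasing $\tau$ and shrinking $U$ around $x_0$, we may assume that $F_\tau(U)\cap U=\emptyset$.

From a generating system of invertible maps, take all compositions of a large fixed length. Select an irredundant subsystem $(g_1,\dots,g_n)$, numbered so that $x_0\in g_1(K)$. If the length is large enough, then $g_1(K)\subseteq U$ and
$$\Psi_t=(F_t\circ g_1,g_2,\dots,g_n)\in\mathcal S(n,1/2)\qquad(0\le t\le\tau).$$
All these maps send $K$ into $K$, so $L_t=\kappa(\Psi_t)\subseteq K$. We have $L_0=K$. On the other hand, $L_\tau$ misses the nonempty set $K\setminus\bigcup_{i\ge2}g_i(K)$, which lies in $U$.

By continuity there is a largest $t_0<\tau$ with $L_{t_0}=K$. Choose $t_j\downarrow t_0$ with $t_j>t_0$. The sets $L_{t_j}$ are proper subsets of $K$ converging to $K$. For large $j$ they lie in no hyperplane, so they are self-affine figures. Any finitely many open boxes meeting $K$ also meet $L_{t_j}$ for large $j$. Thus $K$ has no tell-tale set in the class formed by $K$ and these figures. □

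Tell-tale sets alone do not provide a computable learner. We obtain one from the quantitative bound of Corollary 4.6, whose failure can be detected.

**Theorem 7.2** *For all $n,\theta$ there is a computable learner that identifies from texts every rigid figure generated by a hypothesis in $\mathcal S(n,\theta)$.*

*Proof* Enumerate the pairs $(H,m)$ with $H\in\mathcal S(n,\theta)$ a hypothesis and $m\ge1$. Write $L=\kappa(H)$. Call the pair *supported* if $L$ is covered by finitely many received boxes of diameter less than $1/m$. Call it *refuted* if either of the following holds.

* Some received box has positive distance from $L$.
* Some hypothesis in $\mathcal S(n,\theta)$ has an attractor $L'$ with $m\operatorname{ex}(L',L)<\operatorname{ex}(L,L')<1/m$.

Both properties are semidecidable from the text, by (F3) and compactness. The learner dovetails these tests. At each stage it outputs the hypothesis of the first pair found supported and not yet found refuted, or a default if there is none.

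Let $K$ be a target as in the statement. By Corollary 4.6, some pair describing $K$ is eventually supported and never refuted. The status of each pair changes at most twice. The learner therefore converges to the first pair $(H,m)$ that is eventually supported and never refuted.

For this pair, the first refutation test gives $K\subseteq L$, and support gives $\operatorname{ex}(L,K)<1/m$. If $L\ne K$, then $L'=K$ would refute the pair by the second test. Hence $\kappa(H)=K$. □

## 8 Conclusion

For rigid self-affine figures, self-affinity reduces the cost of learning from exponential to polynomial in the number of bits, once the precision exceeds a threshold depending on the target. This holds in every fixed dimension and with arbitrary overlaps. Without rigidity, exponentially many queries may be needed even on the line. The same property decides whether a figure has tell-tale sets of open boxes under all bounds on the number of maps and their contraction factors.

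Our polynomial-time learner and our learner with $O(k)$ queries are different, and we do not know whether one learner can meet both bounds. We also leave open useful estimates of the threshold in Theorem 5.1, and whether the bound on contraction factors can be removed from Section 7.
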